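\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arcosh}{arcosh}

\title[Constant control of a two-peakon collision]{When is the constant control of a two-peakon collision time-optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a two-peakon with total momentum $c$, whose heights are driven by opposite controls $a$ and $-a$ with $|a|\le\alpha$, where $\alpha>0$ and $\alpha\ge c^2/2$. Cie\'slak and Das stated that a collision can always be forced and that $a\equiv-\alpha$ is time-optimal. The second assertion is false in this generality, and we give an explicit counterexample. We prove the first assertion in full, and we show that $a\equiv-\alpha$ is time-optimal for all initial data with momentum $c$ if and only if $\alpha\ge2c^2$. The proof is elementary. One substitution turns the system into a regular Newton equation, and optimality follows from the sign of a Wronskian. For $c^2/2\le\alpha<2c^2$ we show that a time-optimal control exists and switches at most once.
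\end{abstract}
\maketitle

\section{Introduction}

The Camassa-Holm equation
\begin{equation}\label{CH}
u_t-u_{xxt}+3uu_x-2u_xu_{xx}-uu_{xxx}=0,
\end{equation}
a model of shallow water waves \cite{CH}, has weak solutions of the form
\begin{equation}\label{peak}
u(x,t)=p_1(t)e^{-|x-q_1(t)|}+p_2(t)e^{-|x-q_2(t)|},
\end{equation}
called two-peakons. Their heights $p_i$ and positions $q_i$ obey a Hamiltonian system, and one speaks of a collision when the two positions meet.

Collisions of uncontrolled multipeakons were analysed in \cite{BSS}, and by geometric methods in \cite{CGKM}, \cite{Kr}, \cite{CK}. Cie\'slak and Das \cite{CD} asked how to produce a collision in the shortest time, using opposite controls $a,-a\in[-\alpha,\alpha]$ which act on the heights. Put $c=p_1+p_2$. Their main theorem \cite[Theorem 2.1]{CD} says that for $\alpha\ge c^2/2$ a collision can be forced, and that the constant control $a\equiv-\alpha$ is time-optimal. Their argument goes through a Hamilton-Jacobi-Bellman equation with a boundary condition at infinity. We know of no other treatment of this problem.

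That theorem cannot be proved as stated, because its second part is false. For $\alpha=c=2$ we exhibit initial data for which the constant control needs more than $141$ units of time, while a control with one switch needs less than $17$. What we give instead is a short proof of the sharp corrected statement. Controllability holds under the assumption of \cite{CD}, and the constant control is time-optimal for all initial data exactly when $\alpha\ge2c^2$.

Section 2 contains the control system and the main theorem. In section 3 we substitute $q_2-q_1=2\ln\cosh r$. This removes the blow-up at the collision and leaves a scalar Newton equation, for which controllability is a matter of concavity. In section 4 we prove optimality by comparing two trajectories directly, with no value function and no partial differential equation. We then give the counterexample and show that the bound $2c^2$ cannot be lowered. Section 5, which is not needed for the main theorem, describes the time-optimal controls in the whole range $\alpha\ge c^2/2$. It also gives two classes of data for which the original conclusion survives. No result of \cite{CD} is used.

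Finally, let us say where the ingredients come from. The passage to sums and differences is that of \cite{CD}, following \cite{CGKM}. Our substitution is suggested by the classical antisymmetric peakon-antipeakon solution \cite{CH}, \cite{CHH}, for which $r$ is an affine function of time. The comparison arguments are of the type due to Sturm and Kamke \cite{Ka}. The link between the monotonicity of $f(r)/r$ and the period of $\ddot r+f(r)=0$ is classical, see Opial \cite{Op}. Controllability of the partial differential equation \eqref{CH} itself is a separate subject, for which we refer to Glass \cite{Gl}.

\section{Hamiltonian system for a controlled two-peakon}

In this section we fix the setting and formulate the main theorem.

As in \cite{CD}, let $\alpha>0$. A control is a measurable function $a:[0,\infty)\to[-\alpha,\alpha]$, denoted there by $a_1$. It enters through the term $a\,\delta(x-q_1)-a\,\delta(x-q_2)$, added to the left-hand side of \eqref{CH}. The system to be controlled is given by the Hamiltonian
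\[
H_a=\tfrac12\left(p_1^2+2p_1p_2e^{-|q_1-q_2|}+p_2^2\right)+\tfrac a2(q_1-q_2).
\]
We number the peaks so that $q_1(0)<q_2(0)$ and write $z=e^{q_1-q_2}$. As long as $q_1<q_2$, Hamilton's equations are
\begin{equation}\label{sys}
\dot p_1=-p_1p_2z-\frac a2,\qquad \dot p_2=p_1p_2z+\frac a2,\qquad
\dot q_1=p_1+p_2z,\qquad \dot q_2=p_2+p_1z.
\end{equation}
Solutions are locally absolutely continuous, and relations involving $a$ are meant almost everywhere. The collision time is the first $t^*<\infty$ such that $q_2-q_1\to0$ as $t\uparrow t^*$. A control is time-optimal if it leads to a collision and no control leads to an earlier one from the same initial data.

The momentum $c=p_1+p_2$ is conserved. For $P=p_1-p_2$ we have $4p_1p_2=c^2-P^2$, so
\begin{equation}\label{plane}
\dot P=\tfrac12(P^2-c^2)z-a,\qquad \dot z=Pz(1-z).
\end{equation}

\begin{rem}
In equations (9)--(10) of \cite{CD} the terms $p_1p_2z$ carry the signs which belong to the case $q_1>q_2$. This is a misprint. System \eqref{sys} is the one given by \cite[Proposition 2.1]{CD}, and \eqref{plane} is the system (25)--(26) analysed there, with $P=\tilde p_2$ and $z=e^{2s_2}$. With the printed signs and $q_1<q_2$ no collision could occur at all, since then $\dot P\le c^2/2+\alpha$, while $\frac{d}{dt}\ln\frac z{1-z}=P$.
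\end{rem}

Our main result reads as follows.

\begin{thm}\label{main}
Let $\alpha>0$ and $c\in\mathbb R$ satisfy $\alpha\ge c^2/2$. Consider \eqref{sys} with initial data such that $q_1(0)<q_2(0)$ and $p_1(0)+p_2(0)=c$.
\begin{itemize}
\item[i)] For all such data, the control $a\equiv-\alpha$ leads to a collision.
\item[ii)] If $\alpha\ge2c^2$, then for all such data $a\equiv-\alpha$ is time-optimal. Every time-optimal control equals $-\alpha$ almost everywhere before the collision.
\item[iii)] If $\alpha<2c^2$, then for some such data $a\equiv-\alpha$ is not time-optimal.
\end{itemize}
\end{thm}

The assumptions $\alpha>0$, $\alpha\ge c^2/2$ and $q_1(0)<q_2(0)$ are in force in the rest of the paper.

\section{Controllability of the collision}

Here we reduce \eqref{sys} to a single equation and prove part i) of Theorem \ref{main}. Define $r>0$ by
\[
q_2-q_1=2\ln\cosh r,\qquad\text{so that}\qquad z=\frac1{\cosh^2r}=1-\tanh^2r,
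\]
and put
\begin{equation}\label{f}
f(r)=\frac{2\alpha-c^2}{4}\tanh r+\frac{c^2}4\tanh^3r.
\end{equation}

\begin{proposition}\label{red}
Before the collision, $\dot r=-\frac12P\tanh r$ and
\begin{equation}\label{N}
\ddot r=F(r,a):=-f(r)+\frac{a+\alpha}2\tanh r.
\end{equation}
Solutions of \eqref{N}, with values in $\mathbb R$, are unique and global, and the collision time is the first zero of $r$. For a given $c$, all values $r(0)>0$, $\dot r(0)\in\mathbb R$ occur.
\end{proposition}

\begin{proof}
Since $\dot z=-2z\dot r\tanh r$, the second equation in \eqref{plane} reads $\dot r=-\frac12P\tanh r$. Differentiating once more, we see that the terms with $P^2$ cancel:
\[
\ddot r=-\tfrac12\dot P\tanh r-\tfrac12Pz\dot r
=\left(-\frac{P^2-c^2}4z+\frac a2+\frac{P^2}4z\right)\tanh r
=\left(\frac a2+\frac{c^2}4z\right)\tanh r.
\]
This is \eqref{N}. The function $F$ is bounded and Lipschitz in $r$, uniformly in $|a|\le\alpha$, which gives global existence and uniqueness. Conversely, as long as $r>0$, we recover a solution of \eqref{sys} from $P=-2\dot r/\tanh r$ and $\dot q_1+\dot q_2=c(1+z)$. The remaining claims follow.
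\end{proof}

\begin{proposition}\label{contr}
The control $a\equiv-\alpha$ leads to a collision.
\end{proposition}

\begin{proof}
We have $\ddot r=-f(r)$, and by \eqref{f} the function $f$ is positive and increasing on $(0,\infty)$. Suppose that $r>0$ on $[0,\infty)$. Then $r$ is concave and positive on a half-line, hence nondecreasing. Therefore $\ddot r\le-f(r(0))<0$ for all times, and $r\to-\infty$, a contradiction.
\end{proof}

\section{Time-optimality of the constant control}

In this section we prove parts ii) and iii) of Theorem \ref{main}. The threshold $2c^2$ comes from the formula
\begin{equation}\label{fp}
4f'(r)=2\alpha-c^2-2(\alpha-2c^2)\tanh^2r-3c^2\tanh^4r.
\end{equation}
It shows that $f$ is concave on $[0,\infty)$ if $\alpha\ge2c^2$, and strictly convex on some interval $[0,M]$, $M>0$, if $\alpha<2c^2$.

\begin{lemma}\label{opt}
Let $\alpha\ge2c^2$, and let $\tau$ be the collision time for the control $-\alpha$. If a control $a$ leads from the same data to a collision at a time $\sigma\le\tau$, then $\sigma=\tau$ and $a=-\alpha$ almost everywhere on $[0,\tau]$.
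\end{lemma}

\begin{proof}
Since $f$ is concave and $f(0)=0$, the quotient $f(r)/r$ is nonincreasing on $(0,\infty)$. Let $r$ be the solution of \eqref{N} for the control $a$. For $\varepsilon\ge0$ let
\[
\ddot\rho_\varepsilon=-f(\rho_\varepsilon),\qquad \rho_\varepsilon(0)=r(0),\qquad \dot\rho_\varepsilon(0)=\dot r(0)-\varepsilon,
\]
so that $\tau$ is the first zero of $\rho_0$. Where $r$ and $\rho_\varepsilon$ are positive, the Wronskian $W_\varepsilon=\rho_\varepsilon\dot r-r\dot\rho_\varepsilon$ satisfies
\begin{equation}\label{W}
\frac{d}{dt}\frac r{\rho_\varepsilon}=\frac{W_\varepsilon}{\rho_\varepsilon^2},\qquad
\dot W_\varepsilon=r\rho_\varepsilon\left(\frac{f(\rho_\varepsilon)}{\rho_\varepsilon}-\frac{f(r)}r\right)+\frac{a+\alpha}2\,\rho_\varepsilon\tanh r.
\end{equation}
Fix $t<\sigma$ and take $\varepsilon>0$ so small that $\rho_\varepsilon>0$ on $[0,t]$. We have $W_\varepsilon(0)=\varepsilon r(0)>0$. As long as $W_\varepsilon>0$, the first identity in \eqref{W} gives $r\ge\rho_\varepsilon$, and then the second gives $\dot W_\varepsilon\ge0$. Hence $W_\varepsilon$ has no zero in $[0,t]$, and $r(t)\ge\rho_\varepsilon(t)$.

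Letting $\varepsilon\to0$, we obtain $r\ge\rho_0$ on $[0,\sigma]$. Thus $\rho_0(\sigma)\le0$, and so $\sigma=\tau$. Now $W_0(0)=W_0(\tau)=0$, and both terms of $\dot W_0$ in \eqref{W} are nonnegative on $(0,\tau)$. Hence the second one vanishes almost everywhere, that is, $a=-\alpha$.
\end{proof}

Parts i) and ii) are now proved. Before turning to part iii), we give a counterexample to \cite[Theorem 2.1]{CD} which can be checked by hand. The point is that two nearby peaks approach each other very slowly under the constant control, so it pays to separate them first.

\begin{proposition}\label{ex}
Let $p_1(0)=p_2(0)=1$, $q_2(0)-q_1(0)=2\ln\cosh\frac1{100}$ and $\alpha=2$, so that $\alpha=c^2/2$. The collision time for $a\equiv-2$ exceeds $141$. There is a control, equal first to $2$ and then to $-2$, whose collision time is less than $17$.
\end{proposition}

\begin{proof}
Here $r(0)=10^{-2}$, $\dot r(0)=0$ and
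\[
F(r,-2)=-\tanh^3r,\qquad F(r,2)=(2-\tanh^2r)\tanh r.
\]
For $a\equiv-2$ we have $r\le10^{-2}$ up to the collision, hence $\ddot r\ge-10^{-6}$. So the collision time is at least $100\sqrt2>141$.

Next, apply $a=2$ until $r=1$. Since $\tanh1>\frac34$, during this phase $\frac34r\le\ddot r\le2r$ and $\dot r\ge0$. Multiplying by $2\dot r$ and integrating, we get
\[
\tfrac34\left(r^2-10^{-4}\right)\le\dot r^2\le2r^2.
\]
Thus $r$ reaches $1$ in time at most $\frac2{\sqrt3}\arcosh100<7$, with a velocity $v\in[\frac12,\frac32]$. From then on apply $a=-2$. While $r\ge1$ we have $\ddot r\le-(\frac34)^3<-\frac38$, so $r$ returns to $1$ within time $\frac{16}3v\le8$. By conservation of energy its velocity is then $-v$. By concavity it reaches $0$ within a further time $1/v\le2$.
\end{proof}

\begin{rem}
The step of \cite{CD} which fails is the inequality $\partial\tilde V/\partial\tilde p_2<0$ in the proof of Lemma 4.1 there. In formulas (37)--(39) of that paper the collision time is written as an integral along a trajectory, and only the limit of integration is varied. The integrand, however, contains $s_2$ evaluated along the trajectory, and this also changes with the initial data.
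\end{rem}

To cover every $\alpha<2c^2$ we use Pontryagin's necessary condition \cite{Po}, which for \eqref{N} has a short direct proof.

\begin{lemma}\label{pmp}
Let $a$ be a time-optimal control, with trajectory $r$ and collision time $\tau$. Let $\psi$ solve
\begin{equation}\label{psi}
\ddot\psi=\partial_rF(r,a)\,\psi,\qquad\psi(\tau)=0,\qquad\dot\psi(\tau)=-1.
\end{equation}
Then $a=-\alpha\sign\psi$ almost everywhere on $[0,\tau]$.
\end{lemma}

\begin{proof}
Put $b=-\alpha\sign\psi$, and let $r_\varepsilon$ be the trajectory of the control $a+\varepsilon(b-a)$, $0\le\varepsilon\le1$. The function $\eta=\partial_\varepsilon r_\varepsilon|_{\varepsilon=0}$ solves $\ddot\eta=\partial_rF(r,a)\eta+\frac12(b-a)\tanh r$ with zero initial data. Integrating the derivative of $\psi\dot\eta-\eta\dot\psi$, we find
\[
\eta(\tau)=\frac12\int_0^\tau(b-a)\,\psi\tanh r\,dt.
\]
The integrand is nonpositive. Optimality gives $r_\varepsilon(\tau)\ge0=r(\tau)$, so $\eta(\tau)\ge0$, and the integrand vanishes almost everywhere. The zeros of $\psi$ are simple, hence finitely many, and so $a=b$ almost everywhere.
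\end{proof}

\begin{lemma}\label{sharp}
If $\alpha<2c^2$, then $a\equiv-\alpha$ fails to be time-optimal for some initial data with momentum $c$.
\end{lemma}

\begin{proof}
By \eqref{fp}, choose $M>0$ such that $f$ is strictly convex on $[0,M]$. Then $rf'(r)>f(r)$ for $0<r\le M$. Let $r$ be a solution of $\ddot r=-f(r)$ which passes through $M$ with zero velocity. By Proposition \ref{contr} and time reversal, it reaches $0$ in both time directions. After a shift of time, $r(0)=r(\tau)=0$ and $0<r\le M$ on $(0,\tau)$. Let $\psi$ solve \eqref{psi} with $a\equiv-\alpha$, so that $\ddot\psi=-f'(r)\psi$. Integrating the derivative of $\psi\dot r-r\dot\psi$, we get
\[
-\psi(0)\dot r(0)=\int_0^\tau\left(rf'(r)-f(r)\right)\psi\,dt.
\]
If $\psi\ge0$ on $[0,\tau]$, then the left-hand side is nonpositive and the right-hand side is positive. Hence $\psi(t_0)<0$ for some $t_0\in(0,\tau)$. For the initial data $(r(t_0),\dot r(t_0))$, the control $-\alpha$ violates the condition of Lemma \ref{pmp}.
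\end{proof}

Proposition \ref{contr}, Lemma \ref{opt} and Lemma \ref{sharp} together prove Theorem \ref{main}.

\section{Time-optimal controls under the original assumption}

We close by showing what is true in the whole range $\alpha\ge c^2/2$, $\alpha>0$. First, the constant control remains optimal when a peakon stands to the left of an antipeakon.

\begin{proposition}
If $p_1(0)\ge0\ge p_2(0)$, then $a\equiv-\alpha$ is time-optimal.
\end{proposition}

\begin{proof}
The assumption means that $P(0)\ge|c|$. Let $(P,z)$ solve \eqref{plane} with an arbitrary control. Let $(\bar P,\bar z)$ solve it with the control $-\alpha$ and the data $(P(0)+\varepsilon,z(0))$, $\varepsilon>0$. We consider times before either solution collides. Since $\alpha\ge c^2/2$, the function $\bar P$ is nondecreasing, so $\bar P\ge|c|$. As long as $\bar P>P$, the identity $\frac d{dt}\ln\frac z{1-z}=P$ gives $\bar z\ge z$, and therefore
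\[
\frac d{dt}(\bar P-P)\ge\tfrac12(\bar P^2-c^2)z-\tfrac12(P^2-c^2)z=\tfrac12z(\bar P+P)(\bar P-P).
\]
By Gronwall's inequality $\bar P-P$ stays positive, so $\bar z\ge z$ throughout. By continuous dependence on the data, $\bar z\ge z$ also for $\varepsilon=0$. Hence $z$ cannot reach $1$ before $\bar z$ does.
\end{proof}

For general data, the two-phase form of the control in Proposition \ref{ex} is the only one that can be optimal.

\begin{proposition}
For all initial data a time-optimal control exists. Every time-optimal control, with collision time $\tau$, equals almost everywhere
\[
\alpha\ \text{ on }[0,\theta),\qquad-\alpha\ \text{ on }[\theta,\tau],
\]
for some $\theta\in[0,\tau)$. If $q_2(0)-q_1(0)\ge5$, then $\theta=0$.
\end{proposition}

\begin{proof}
By Proposition \ref{contr}, the infimum $\tau$ of the collision times is finite. Take controls $a_n$, with trajectories $r_n$, whose collision times tend to $\tau$. Since $F$ is bounded, along a subsequence $r_n\to r$ in $C^1[0,\tau+1]$ and $a_n\to a$ weakly-$*$ in $L^\infty$, with $|a|\le\alpha$. As $F$ is affine in $a$, the limit solves \eqref{N}, and $r(\tau)=0$. So a time-optimal control exists.

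Now let $a$ be any time-optimal control, and let $r,\psi$ be as in Lemma \ref{pmp}. If $\psi>0$ on $(0,\tau)$, the claim holds with $\theta=0$. Otherwise let $\theta$ be the last zero of $\psi$ in $(0,\tau)$. Then $\dot\psi(\theta)>0$, and $a=-\alpha$ on $[\theta,\tau]$. On this interval $r$ is strictly concave, so $\dot r(\tau)<0$, and both $\dot r$ and $\psi$ solve
\begin{equation}\label{lin}
\ddot\phi=-f'(r)\phi.
\end{equation}
Their Wronskian is constant, whence $\dot r(\theta)\dot\psi(\theta)=-\dot r(\tau)>0$. Thus $\dot r(\theta)>0$, and the maximum $M$ of $r$ on $[\theta,\tau]$ is attained at an interior point $t_M$. We proceed in three steps.

\emph{Step 1: $M<3$.} Suppose that $M\ge3$. We use the functions
\[
U(x)=\int_0^xf=\frac\alpha2\ln\cosh x-\frac{c^2}8\tanh^2x,\qquad\Theta(x)=2U(x)-xf(x),
\]
the second of which is familiar from the theory of time maps \cite{SW}. Since $f\le\alpha/2$ and $c^2\le2\alpha$, we have $\Theta(M)\ge\alpha\left(\frac M2-\ln2-\frac12\right)>0$. Moreover $\Theta(0)=\Theta'(0)=0$ and $\Theta''=-xf''$. So, by \eqref{fp}, $\Theta$ is concave and nonpositive on some interval $[0,R]$, $R\ge0$, and convex on $[R,\infty)$. Consequently $\Theta\le\Theta(M)$ on $[0,M]$.

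Let $\phi$ solve \eqref{lin} on $[\theta,\tau]$ with $\phi(t_M)=M$, $\dot\phi(t_M)=0$. Constancy of the Wronskian and of the energy gives $\dot r\dot\phi+f(r)\phi=Mf(M)$ and $\dot r^2=2U(M)-2U(r)$. Hence, for $t\ne t_M$,
\[
\frac d{dt}\,\frac{\phi-r}{\dot r}=\frac{\Theta(r)-\Theta(M)}{\dot r^2}\le0.
\]
The quotient $(\phi-r)/\dot r$ tends to $0$ at $t_M$, because the numerator vanishes there to second order and the denominator has a simple zero. As $\dot r$ changes sign from positive to negative, we get $\phi\ge r$ on $[\theta,\tau]$. But the Wronskian of $\phi$ and $\psi$ is constant, so $0<\phi(\theta)\dot\psi(\theta)=-\phi(\tau)\le0$, a contradiction.

\emph{Step 2: $r<M$ on $[0,\theta]$.} Otherwise, since $r(\theta)<M$, there is a last time $s<\theta$ with $r(s)=M$, and $\dot r(s)\le0$. Apply the control $-\alpha$ from time $s$ on. The collision then occurs at
\[
s+\int_0^M\frac{dx}{\sqrt{\dot r(s)^2+2U(M)-2U(x)}}\le s+(\tau-t_M)<\tau,
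\]
contrary to optimality. In particular $r(0)<3$, so $\theta>0$ is possible only if $q_2(0)-q_1(0)<2\ln\cosh3<5$.

\emph{Step 3: $\psi<0$ on $[0,\theta)$.} Put $h(x)=F(x,\alpha)$ and $y=\tanh x$, $x>0$. Then $h\ge\alpha y/2$ and
\[
h'=\tfrac14(1-y^2)(2\alpha+c^2-3c^2y^2)\ge\tfrac{c^2}4(1-y^2)(2-3y^2)\ge-\tfrac{c^2}{48}\ge-\tfrac\alpha{24}.
\]
Also, $h'<0$ is possible only where $y^2>2/3$, and there $h>\alpha/4$. It follows that
\begin{equation}\label{h}
h(x)+(3-x)h'(x)>0\qquad\text{for }0<x<3.
\end{equation}
Suppose that $\psi$ has a zero in $[0,\theta)$, and let $t_1$ be the last one. On $(t_1,\theta)$ we have $\psi<0$, $a=\alpha$ and $0<r<3$. So \eqref{h} gives
\[
\frac d{dt}\left[(3-r)\dot\psi+\dot r\psi\right]=\left(h(r)+(3-r)h'(r)\right)\psi<0.
\]
Yet the expression in square brackets is negative at $t_1$ and positive at $\theta$. This contradiction proves Step 3, and Lemma \ref{pmp} yields $a=\alpha$ on $[0,\theta)$.
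\end{proof}

\begin{thebibliography}{99}

\bibitem{BSS} R. Beals, D. H. Sattinger and J. Szmigielski, \emph{Multipeakons and the classical moment problem}, Adv. Math. 154 (2000), 229--257.

\bibitem{CH} R. Camassa and D. D. Holm, \emph{An integrable shallow water equation with peaked solitons}, Phys. Rev. Lett. 71 (1993), 1661--1664.

\bibitem{CHH} R. Camassa, D. D. Holm and J. M. Hyman, \emph{A new integrable shallow water equation}, Adv. Appl. Mech. 31 (1994), 1--33.

\bibitem{CD} T. Cie\'slak and B. Das, \emph{Time-optimal control of a two-peakon collision}, arXiv:2105.10343.

\bibitem{CGKM} T. Cie\'slak, M. Gaczkowski, M. Kubkowski and M. Ma{\l}ogrosz, \emph{Multipeakons viewed as geodesics}, Bull. Pol. Acad. Sci. Math. 65 (2017), 153--164.

\bibitem{CK} T. Cie\'slak and W. Kry\'nski, \emph{Geometric aspects of two- and threepeakons}, arXiv:2010.02713.

\bibitem{Gl} O. Glass, \emph{Controllability and asymptotic stabilization of the Camassa-Holm equation}, J. Differential Equations 245 (2008), 1584--1615.

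\bibitem{Ka} E. Kamke, \emph{Zur Theorie der Systeme gew\"ohnlicher Differentialgleichungen. II}, Acta Math. 58 (1932), 57--85.

\bibitem{Kr} W. Kry\'nski, \emph{Dissipative prolongations of the multipeakon solutions to the Camassa-Holm equation}, arXiv:1709.00258.

\bibitem{Op} Z. Opial, \emph{Sur les p\'eriodes des solutions de l'\'equation diff\'erentielle $x''+g(x)=0$}, Ann. Polon. Math. 10 (1961), 49--72.

\bibitem{Po} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}, Interscience, New York, 1962.

\bibitem{SW} J. Smoller and A. Wasserman, \emph{Global bifurcation of steady-state solutions}, J. Differential Equations 39 (1981), 269--290.

\end{thebibliography}

\end{document}
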